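\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cH{{\mathcal H}}
\def\cD{{\mathcal D}}
\def\cC{{\mathcal C}}
\def\cI{{\mathcal I}}
\def\eps{\epsilon}

\begin{document}

\title{Deep ReLU networks -- sharp injectivity phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study \emph{exact} injectivity of feed forward ReLU neural networks (NN) with Gaussian weights, any fixed number of layers, and proportionally growing widths. A sharp threshold is known for one layer, while for two or more layers only bounds have been available. We prove that every such architecture has a critical input dimension. Slightly below it, the network is bi-Lipschitz with dimension-free constants, and it stays so under all small weight perturbations and output erasures. Slightly above it, two inputs at a macroscopic distance have exactly the same output. Both statements fail with only exponentially small probability. Exact, approximate, and stable invertibility therefore share one capacity. We also show that the criterion behind the existing capacity bounds, that every nonzero $n$-dimensional input activates at least $2n$ outputs, is not tight: $(2-c)n$ outputs suffice. The injectivity capacity is thus strictly below that of the extended $\ell_0$ spherical perceptron. We do not evaluate the critical ratio for deep networks or prove that it converges.

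\vspace*{0.2in} \noindent {\bf Index Terms: Injectivity; Deep ReLU networks; Phase transitions; Stability}.

\section{Introduction}

A network used as a generative model or as a forward map can be inverted only if it is injective. For the inversion to be useful it must also tolerate noise, and preferably rounded weights and missing outputs as well (see, e.g., \cite{Bora,Puth}). One would like to know how many outputs per input each of these requirements costs.

For a single Gaussian ReLU layer with $n$ inputs, injectivity is a statement about one input at a time: every nonzero input must activate at least $n$ neurons. The smallest number of active neurons concentrates, and its limit is now known \cite{Xie}. With hidden layers this description is lost. Two inputs can collide although the network has full rank on the linear piece around each of them. The question is then whether linearly many nonconvex random equations have an exact solution, and the two colliding inputs may be arbitrarily close. Concentration of measure detects approximate solutions only, so it does not by itself give a threshold.

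Stojnic \cite{Sto} introduced the injectivity capacity of a deep network and bounded it through a one-input problem, the $l$-extended $\ell_0$ spherical perceptron. We address three questions that this work raises. Is there a phase transition at the capacity? Does stable inversion need a larger ratio? Does the perceptron problem give the capacity exactly? The answers are yes, no, and no.

\section{Mathematical preliminaries, related work, and contributions}

Fix positive integers $l$ and $\Lambda$. We consider widths $m\leq m_1,\dots,m_l\leq\Lambda m$ with $m\to\infty$, and independent matrices $A^{(j)}\in\R^{m_j\times m_{j-1}}$ with iid $N(0,1/m)$ entries. The choice of variance only rescales the output. With $\sigma(t)=\max(t,0)$ acting componentwise, the network is
\begin{equation}
\textbf{\emph{Deep ReLU NN:}}\qquad f_0(x)=x,\qquad a^{(j)}(x)=A^{(j)}f_{j-1}(x),\qquad f_j(x)=\sigma(a^{(j)}(x)).
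\end{equation}
To treat all input dimensions together we take $m_0=4\Lambda m$ and identify $\R^n$ with the span of the first $n$ coordinate vectors. The network with $n$ inputs is the restriction of $f_l$ to $\R^n$. A \emph{collision} is a pair $x\neq y$ with $f_l(x)=f_l(y)$. We set
\begin{equation}
\textbf{\emph{Critical dimension:}}\qquad N_j=\max\{n: f_j\mbox{ is injective on }\R^n\},\qquad n_j^*=\mbox{the smallest median of }N_j.
\end{equation}
Clearly $N_l\leq\dots\leq N_1\leq m_1$ and $N_0=m_0$. The ratio $m_l/n_l^*$ is the injectivity capacity at fixed relative expansions $m_j/m_{j-1}$, $j\geq2$.

This ratio stays bounded. Indeed, for $n\leq m/4$ the map $f_{j-1}$ has at most $(Cm/n)^{ln}$ linear pieces on $\R^n$, and the images of two pieces span at most $2n$ dimensions. Layer $j$ fails to be injective on a fixed such subspace with probability at most $2^{1-m_j}(em_j/2n)^{4n}$ \cite[proof of Lemma A.3]{Xie}. A union bound gives $n_l^*\geq cm$.

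Norms are Euclidean for vectors and operator norms for matrices, unless indicated otherwise. We call $f_l$ \emph{$\delta$-stable on $\R^n$} if
\begin{equation}\label{eq:stable}
\textbf{\emph{Stability:}}\qquad \big\|\big(\tilde f_l(x)-\tilde f_l(y)\big)_{E^c}\big\|\geq\delta\|x-y\|\qquad\mbox{for all }x,y\in\R^n,
\end{equation}
for every set $E$ of at most $\delta m$ erased outputs and every network $\tilde f_l$ with $\max_j\|\tilde A^{(j)}-A^{(j)}\|\leq\delta$. Finally, the $l$-extended $\ell_0$ spherical perceptron of \cite{Sto} concerns the smallest number of active outputs,
\begin{equation}\label{eq:D}
\cD=\min_{x\in\R^n\setminus\{0\}}\|f_l(x)\|_0.
\end{equation}

\subsection{Related prior work}

\noindent $\star$ \underline{\emph{One layer}:} Puthawala et al.\ \cite{Puth} characterized injective layers and gave the first Gaussian bounds, which were improved in \cite{Pal,Clum}. Maillard et al.\ \cite{MBBDN} predicted a capacity near $6.698$, and \cite{Sto1} closely matched this through lifted random duality theory (RDT). Xie \cite{Xie} proved the sharp threshold and its variational formula. Lemmas \ref{lem:few} and \ref{lem:steer} below are multilayer analogues of estimates in \cite[Proposition A.4]{Xie}.

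\noindent $\star$ \underline{\emph{Deep networks}:} Paleka \cite{Pal} showed that one initial expansion, of a size depending on the depth, suffices for injectivity. In \cite{Sto}, with injective hidden layers, the condition $\cD\geq2n$ is used for \emph{strong} injectivity, which is injectivity in the usual sense and the notion studied here. A \emph{weak} notion is associated with $\cD\geq n$. The reported RDT upper bounds on the strong capacity are $12.183$ for two layers and $17.13$ for three. The relation to the perceptron is formulated there as an equivalence, and the argument given for it concerns sufficiency.

\noindent $\star$ \underline{\emph{Stability}:} Lower Lipschitz bounds for a single layer appear in \cite{Puth,FH}. For deep random networks they are available when the layers are sufficiently wide or infinitely wide \cite{HV,MP}. These deep results do not reach the injectivity threshold.

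\noindent $\star$ \underline{\emph{Sharp thresholds}:} Proving sharpness without locating the threshold is familiar from Friedgut's work on satisfiability \cite{Fri}. For Ising perceptrons it was done in \cite{Xu,NS}, building on Talagrand's observation that a large solution set survives a fresh constraint \cite{Tal}. We use that idea in Lemma \ref{lem:absorb}. Our setting differs in that the constraints include equalities, and in that hidden neurons are not constraints at all.

\subsection{Our contributions}

\begin{itemize}
\item At every fixed depth, exact injectivity has a sharp phase transition in the input dimension: $N_l$ is within $\eps m$ of $n_l^*$ outside an event of exponentially small probability (Theorem \ref{thm:main}, Section \ref{sec:main}).
\item The transition is all-or-nothing. Below it the network satisfies (\ref{eq:stable}) with $\delta$ independent of the dimension. Above it even noiseless inversion has a worst-case error bounded away from zero (Theorem \ref{thm:main}).
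\item The threshold is the point at which a two-input ground state energy vanishes (see (\ref{eq:xi})).
\item The perceptron criterion is not necessary for injectivity. For every strictly admissible hidden architecture its capacity exceeds the true one, so no further lifting of the bounds on (\ref{eq:D}) can reach the true capacity (Theorem \ref{thm:gap} and Corollary \ref{cor:gap}, Section \ref{sec:gap}).
\end{itemize}

\section{$l$-layer ReLU NN}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $l,\Lambda$ and $\eps\in(0,1)$ there is $\delta>0$ such that, for all large $m$, the following hold with probability at least $1-e^{-\delta m}$.
\begin{itemize}
\item[(i)] For every $n\leq n_l^*-\eps m$, the network $f_l$ is $\delta$-stable on $\R^n$.
\item[(ii)] For every $n\geq n_l^*+\eps m$, there are $x,y$ in the unit ball of $\R^n$ with $\|x-y\|\geq\delta$ and $f_l(x)=f_l(y)$.
\end{itemize}
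\end{theorem}

\subsection{Notation and Gaussian tools}

The constants $C,c>0$ depend only on $l$ and $\Lambda$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c'm}$ for large $m$, where $c'>0$ may also depend on the parameters of the statement. There are $O(m)$ input dimensions, so each lemma holds for all of them at once. W.o.p.\ all $\|A^{(j)}\|\leq C$. We use this freely in deterministic steps, but never condition on it for a matrix whose randomness is being used. The parameters $\eps,\kappa,\mu$ lie in $(0,1)$.

Let $M=m_1+\dots+m_l$, and let $a(x)=(a_i(x))_{i\leq M}$ list all preactivations. A \emph{pattern} $\pi$ is a sequence of diagonal $0/1$ gate matrices $P^{(j)}$. It defines $J_0=I$, $J_j=P^{(j)}A^{(j)}J_{j-1}$, and the matrix $B^\pi$ obtained by stacking the $A^{(j)}J_{j-1}$. Its \emph{region} is the polyhedral cone on which $B^\pi x$ is nonnegative at open gates and nonpositive at closed ones. There $a(x)=B^\pi x$ and $f_j(x)=J_jx$. The $2^M$ regions cover the input space. \emph{Hidden} patterns and regions are those of $f_{l-1}$.

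The proof is an induction on depth. Its hypothesis enters through the event
\[
\cH(n,\kappa):\qquad \|f_j(x)-f_j(y)\|\geq\kappa\|x-y\|\quad\mbox{for all }j<l\mbox{ and }x,y\in\R^n,
\]
which always holds for $l=1$.

A \emph{Gaussian matrix} below has iid $N(0,1/m)$ entries and at most $Cm$ rows and columns. If $\xi\in\R^q$ is Gaussian with covariance $I/m$ and any mean, bounding its density gives
\begin{equation}\label{eq:sb}
\P(\|\xi\|\leq t)\leq\frac{(m/2)^{q/2}}{\Gamma(q/2+1)}\,t^q\leq e^{m/2}t^q.
\end{equation}

\begin{lemma}\label{lem:net}
For all $\eps$ and $K\geq1$ there is $\rho\in(0,1)$ with the following property. If $G$ is a Gaussian matrix with $p$ rows, and $T$ is a set of unit vectors with a $\rho$-net of size at most $K^m\rho^{\eps m-p}$, then $\P(\inf_{x\in T}\|Gx\|<\rho)\leq2e^{-Km}$.
\end{lemma}
\begin{proof}
Choose $K'$ with $\P(\|G\|>K')\leq e^{-Km}$. Off that event, some net point must have $\|Gx\|\leq(K'+1)\rho$. By (\ref{eq:sb}) this has probability at most $K^me^{m/2}(K'+1)^p\rho^{\eps m}$, which is at most $e^{-Km}$ for small $\rho$.
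\end{proof}

For a compact set $Q$, let $\omega(Q)=\E\max_{q\in Q}w\cdot q$, where $w$ is a row of a Gaussian matrix. The next lemma combines the Chevet--Gordon inequalities with Gaussian concentration \cite{Gor,LT}.

\begin{lemma}\label{lem:gordon}
Let $Q$ be a nonempty compact convex subset of the centered ball of radius $R$, and let $G$ be a Gaussian matrix with $r$ rows. With probability at least $1-2e^{-mt^2/2}$,
\[
\Big|\max_{q\in Q}\lambda\cdot Gq-\omega(Q)\Big|\leq R\big(\sqrt{r/m}+t\big)\qquad\mbox{for all unit }\lambda\in\R^r.
\]
In particular, $GQ$ then contains the centered ball of radius $\omega(Q)-R(\sqrt{r/m}+t)$, if this number is positive.
\end{lemma}

\subsection{From approximate to exact collisions}

We show that any failure of (\ref{eq:stable}) becomes an exact collision once $\eps m$ inputs are added.

\begin{center}
\fbox{\small\begin{tabular}{ll}
\multicolumn{2}{l}{\textbf{Summary of the main steps}}\\[2pt]
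1) \emph{Stretching a short secant} & 2) \emph{Rounding to few unequal outputs}\\
3) \emph{Absorbing the unequal outputs} & 4) \emph{Induction and concentration}
\end{tabular}}
\end{center}

\noindent\underline{1) \textbf{\emph{Stretching a short secant:}}} A small change of weights can alter the difference quotient at two nearby inputs completely. We show that the same quotient is nevertheless realized, by the original weights, at two well separated inputs. This requires steering all neurons that are near their kinks, so we first count them.

\begin{lemma}\label{lem:few}
For all $\eps,\kappa$ there is $\gamma>0$ such that w.o.p., if $\cH(n,\kappa)$ holds, every unit $x\in\R^n$ has at most $n+\eps m$ neurons with $|a_i(x)|\leq\gamma/\sqrt m$.
\end{lemma}
\begin{proof}
Otherwise there are a set $Z$ of $q>n+\eps m$ neurons and a point $x_0$ of a fixed $\gamma$-net of the sphere with $\|a_Z(x_0)\|\leq C\gamma$ and $\|f_j(x_0)\|\geq\kappa$ for all $j<l$. For fixed $Z$ and $x_0$, expose the layers in turn and apply (\ref{eq:sb}) to each. The probability is at most $e^{lm/2}(C\gamma/\kappa)^q$. There are at most $2^M(3/\gamma)^n$ choices, so the total is at most $(C/\kappa)^{Cm}\gamma^{\eps m}$. Take $\gamma$ small.
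\end{proof}

\begin{lemma}\label{lem:steer}
For all $\eps,\kappa$ there is $\eta\in(0,1)$ such that w.o.p., if $\cH(n,\kappa)$ holds, the following is true. Let $x\in\R^n$, let $Z$ be a set of at most $n-\eps m$ neurons that contains all those with $a_i(x)=0$, and let $b\in\R^Z$. Then there is $p\in\R^n$ with $\|p\|\leq\|b\|/\eta$ and
\[
a_Z(x+\theta p)=a_Z(x)+\theta b\qquad\mbox{for all small }\theta>0.
\]
\end{lemma}
\begin{proof}
Fix $\pi$ and $Z$, and let $Z_j$ be the part of $Z$ in layer $j$. Call $J_j$ \emph{regular} if $\|J_jv\|\geq\kappa\|v\|$ on $\R^n$. Let $L_j\subset\R^n$ be the common kernel of the rows of $B^\pi$ indexed by $Z_1\cup\dots\cup Z_{j-1}$. Then $\dim L_j\geq|Z_j|+\eps m$.

Both $L_j$ and $J_{j-1}$ are independent of $A^{(j)}$. Suppose that $J_{j-1}$ is regular. Restrict the rows $Z_j$ of $A^{(j)}$ to $J_{j-1}L_j$, and apply Lemma \ref{lem:net} to the transpose, with $T$ the whole sphere. Except with probability $2e^{-Km}$, the map $B^\pi_{Z_j}:L_j\to\R^{Z_j}$ has a right inverse of norm at most $1/(\kappa\rho)$. For large $K$ this holds w.o.p.\ for all $\pi,Z,j$ simultaneously.

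Adding a vector of $L_j$ does not disturb the equations of earlier layers. Solving one layer after another therefore gives the following, with $\eta=(\kappa\rho/C)^l$:
\begin{equation}\label{eq:rinv}
J_0,\dots,J_{j-1}\mbox{ regular}\quad\Longrightarrow\quad B^\pi_{Z_1\cup\dots\cup Z_j}\mbox{ has a right inverse into $\R^n$ of norm at most }1/\eta.
\end{equation}

Given $x$ and $b$, let $\pi$ open gate $i$ exactly when $a_i(x)>0$, or $a_i(x)=0$ and $b_i>0$. Then $B^\pi x=a(x)$. We check by induction that $J_j$ is regular for all $j<l$. If $J_0,\dots,J_{j-1}$ are regular, (\ref{eq:rinv}) lets us move $x$ slightly so that all preactivations in the first $j$ layers have strictly the signs prescribed by $\pi$. Thus $f_j=J_j$ on an open subset of $\R^n$, and $\cH(n,\kappa)$ makes $J_j$ regular.

Finally, use (\ref{eq:rinv}) with $j=l$ to solve $B_Z^\pi p=b$. By the choice of $\pi$, the point $x+\theta p$ stays in its region for small $\theta>0$.
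\end{proof}

\begin{lemma}\label{lem:stretch}
For all $\eps,\kappa$ there is $t\in(0,1/2)$ such that w.o.p., if $\cH(n+s,\kappa)$ holds with $s=\lceil\eps m\rceil$, the following is true. Let $0\leq\delta\leq t$, let $\max_j\|\tilde A^{(j)}-A^{(j)}\|\leq\delta$, and let $x\neq y$ be in $\R^n$. Then there are $x',y'\in\R^{n+s}$ of norm at most $2$ with $\|x'-y'\|\geq t$ and
\[
\left\|\frac{f_l(y')-f_l(x')}{\|y'-x'\|}-\frac{\tilde f_l(y)-\tilde f_l(x)}{\|y-x\|}\right\|\leq\frac{C\delta}{t}.
\]
\end{lemma}
\begin{proof}
Take $\gamma$ from Lemma \ref{lem:few} with $\eps/4$, and $\eta$ from Lemma \ref{lem:steer} with $\eps/2$. By symmetry and homogeneity, assume $\|x\|=1\geq\|y\|$ and write $y=x+\tau v$ with $\|v\|=1$. If $\tau\geq t$, the pair $x'=x$, $y'=y$ works. Assume $\tau<t$.

Let $d_i\in[0,1]$ be the difference quotient of $\sigma$ between $\tilde a_i(x)$ and $\tilde a_i(y)$. If these coincide, put $d_i={\bf1}\{\tilde a_i(x)>0\}$. With $D^{(j)}$ the corresponding diagonal matrices,
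\[
\tilde f_l(y)-\tilde f_l(x)=\tau D^{(l)}\tilde A^{(l)}\cdots D^{(1)}\tilde A^{(1)}v.
\]
Put $z^{(j)}=A^{(j)}D^{(j-1)}A^{(j-1)}\cdots D^{(1)}A^{(1)}v$, and stack these vectors into $z\in\R^M$. Then $\|z\|\leq C$, and $D^{(l)}z^{(l)}$ is within $C\delta$ of $(\tilde f_l(y)-\tilde f_l(x))/\tau$. Define $\cI=\prod_i\cI_i$ by
\[
\cI_i=\begin{cases}[\,t|z_i|,\infty),&d_i=1,\\ (-\infty,-t|z_i|\,],&d_i=0,\\ \{-t(1-d_i)z_i\},&0<d_i<1,\ z_i\geq0,\\ \{-td_iz_i\},&0<d_i<1,\ z_i<0.\end{cases}
\]
Every $b\in\cI_i$ satisfies $\sigma(b+tz_i)-\sigma(b)=td_iz_i$. So if $a(x')\in\cI$, induction over the layers gives
\[
f_j(x'+tv)-f_j(x')=tD^{(j)}z^{(j)},\qquad j\leq l.
\]
It remains to find such an $x'$ with $\|x'\|\leq3/2$, and to put $y'=x'+tv$.

Let $e_i=|a_i(x)-\tilde a_i(x)|+|\tilde a_i(x)-\tilde a_i(y)|+t|z_i|$. Then $\|e\|\leq Ct$. Also ${\rm dist}(a_i(x),\cI_i)\leq e_i$, because $d_i=1$ forces $\tilde a_i(x)\geq0$, $d_i=0$ forces $\tilde a_i(x)\leq0$, and a fractional $d_i$ forces a sign change. Following Ekeland's device \cite{Eke}, let $x'$ minimize
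\[
\Psi(x')={\rm dist}(a(x'),\cI)+\tfrac\eta2\|x'-x\|\qquad\mbox{over }\R^{n+s}.
\]
Comparison with $x$ gives $\|x'-x\|\leq Ct/\eta$. Let
\[
Z=\{i:|a_i(x)|\leq e_i+|a_i(x')-a_i(x)|\}.
\]
For $i\notin Z$, the numbers $a_i(x),\tilde a_i(x),\tilde a_i(y),a_i(x')$ have the same strict sign, and $a_i(x')$ is interior to $\cI_i$. By Lemma \ref{lem:few} and Markov's inequality,
\[
|Z|\leq n+\eps m/4+m\big(Ct/(\eta\gamma)\big)^2.
\]
Choose $t$ so small that $|Z|\leq n+s-\eps m/2$ and $\|x'-x\|\leq1/2$.

Let $b$ be the vector from $a(x')$ to the nearest point of $\cI$. It is supported in $Z$, so Lemma \ref{lem:steer} applies in $\R^{n+s}$. Moving to $x'+\theta p$ lowers the first term of $\Psi$ by $\theta\|b\|$ and raises the second by at most $\theta\|b\|/2$. Hence $b=0$.
\end{proof}

\noindent\underline{2) \textbf{\emph{Rounding to few unequal outputs:}}} Write $f=f_{l-1}$ and $W=A^{(l)}$, with rows $w_i$. In this step the hidden layers are fixed arbitrarily. Given two hidden patterns, with matrices $J_{l-1}$ and $J'_{l-1}$, associate with $(x,y)\in\R^{2n}$ the vectors
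\[
h=J_{l-1}x,\qquad g=J'_{l-1}y,\qquad u=g-h.
\]
The \emph{walls} are the following linear forms on $\R^{2n}$: the coordinates; the hidden preactivations of $x$ and of $y$ under the respective patterns; and $w_i\cdot h$, $w_i\cdot g$, $w_i\cdot u$ for each $i$. A \emph{cell} is the closed cone obtained by prescribing a sign for each wall, with the hidden signs taken from the patterns. Cells are pointed and cover $\R^{2n}$. On a cell, $h=f(x)$, $g=f(y)$, and each discrepancy
\[
\Delta_i=|\sigma(w_i\cdot g)-\sigma(w_i\cdot h)|
\]
is linear, while $\|u\|$ is subadditive. Writing a point as a sum of points on extreme rays gives, for any set $E$ of outputs and any $b>0$,
\begin{equation}\label{eq:ray}
\sum_{i\notin E}\Delta_i<b\|u\|\mbox{ at a point of a face of a cell}\quad\Longrightarrow\quad\mbox{the same on an extreme ray of that face.}
\end{equation}

A \emph{label} consists of two hidden patterns, a list of $2n-1$ walls, and an orientation. If the listed walls are independent, the label defines a ray. Every extreme ray arises in this way, and there are at most $C^m$ labels. A row of $W$ is \emph{listed} if one of its walls is. The ray of a label is independent of the unlisted rows.

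\begin{lemma}\label{lem:label}
For every $\mu$ there is $\theta>0$ such that w.o.p.\ the following hold on the ray of every label.
\begin{itemize}
\item[(a)] If $v\in\{h,g,u\}$ is nonzero, at most $\mu m$ unlisted rows have $|w_i\cdot v|\leq\theta\|v\|/\sqrt m$.
\item[(b)] Suppose that $h,g$ are linearly independent. Let $v\in\{h,g\}$, and let $u^\perp$ be the component of $u$ orthogonal to $v$. Among the rows whose only listed wall is $w_i\cdot v$, at most $\mu m$ have $|w_i\cdot u|\leq\theta\|u^\perp\|/\sqrt m$.
\end{itemize}
\end{lemma}
\begin{proof}
By independence, (a) fails with probability at most $C^m\theta^{\mu m}$.

For (b), fix the label and a set $I$ of $k=\lceil\mu m\rceil$ such rows, and condition on all other rows. If the label defines a ray, the other listed walls cut out a subspace $L$ of dimension $k+1$. Let $V$ be its image under $(x,y)\mapsto v$. If $\dim V\leq k$, then almost surely $W_I$ is injective on $V$, so $v=0$ on the ray and there is nothing to prove. Otherwise $L\to V$ is an isomorphism. The vector $v$ spans the line $\ell=V\cap\ker W_I$, and $e=u^\perp/\|u^\perp\|$ is determined by $\ell$ up to sign. We need to bound the probability that $\|W_Ie\|\leq C\theta$.

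Write $e=e_1+e_2$ with $e_1\in V\cap\ell^\perp$ and $e_2\perp V$. If $\|e_2\|\geq\sqrt\theta$, condition on $W_I|_V$ and apply (\ref{eq:sb}). This gives the bound $e^{m/2}(C\sqrt\theta)^k$.

If $\|e_2\|<\sqrt\theta$ and $\|W\|\leq C$, then $\hat e_1=e_1/\|e_1\|$ must satisfy $\|W_I\hat e_1\|\leq C\sqrt\theta$. Given $\ell$, the law of $W_I|_V$ is invariant under rotations fixing $\ell$. So we may replace $\hat e_1$ by a uniform unit vector $\zeta$ of $V\cap\ell^\perp$. Generate $\zeta$ by projecting and normalizing an independent uniform unit vector $\zeta'\in V$. Then $\|W_I\zeta\|\geq\|W_I\zeta'\|$, and (\ref{eq:sb}) gives the same bound as before.

Summing over labels and sets $I$ gives $C^m\theta^{\mu m/2}$. Take $\theta$ small.
\end{proof}

\begin{lemma}\label{lem:round}
For every $\mu$ there is $\theta>0$ such that w.o.p.\ the following holds for every set $E$ of outputs. If
\[
\|(f_l(x)-f_l(y))_{E^c}\|<\theta\|f(x)-f(y)\|\qquad\mbox{for some }x,y\in\R^n,
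\]
then two distinct points of $\R^n$ have outputs that differ in at most $\mu m$ coordinates outside $E$.
\end{lemma}
\begin{proof}
Only rows outside $E$ are counted below. Write $\Delta=\sum_{i\notin E}\Delta_i$. Take $\theta_0$ from Lemma \ref{lem:label} with $\mu/6$, and put $\beta=\mu\theta_0/2$.

Suppose first that $\|f_l(x)_{E^c}\|_1<\beta\sqrt m\|f(x)\|$ for some $x$. Apply (\ref{eq:ray}) to $(x,0)$ in the face $y=0$. We obtain an extreme ray with $y=0$ and $\Delta<\beta\sqrt m\|h\|$. Choose its label to list all coordinates of $y$. Then rows with $w_i\cdot h>0$ are unlisted. At most $\mu m/2$ of them exceed $\theta_0\|h\|/\sqrt m$, and by (a) at most $\mu m/6$ do not. This pair proves the claim.

Suppose now that $\|f_l(x)_{E^c}\|_1\geq\beta\sqrt m\|f(x)\|$ for all $x\in\R^n$. By (\ref{eq:ray}), some extreme ray has $\Delta<C\theta\sqrt m\|u\|$. Assume $\|h\|\geq\|g\|$, and write $g=\lambda h+u^\perp$ with $u^\perp\perp h$ and $|\lambda|\leq1$. For such $\lambda$ we have $|\sigma(\lambda b)-\sigma(b)|\geq\frac{1-\lambda}2\sigma(b)$. Therefore
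\[
C\theta\|u\|\geq\frac\Delta{\sqrt m}\geq\frac\beta2(1-\lambda)\|h\|-C\|u^\perp\|\geq\frac\beta2\|u\|-C\|u^\perp\|.
\]
For small $\theta$ this gives $\|u^\perp\|\geq c\beta\|u\|$. The norms of $h$, of $g$, and of the component of $u$ orthogonal to $g$ are all at least $\|u^\perp\|$.

Consider the rows with $0<\Delta_i\leq c\beta\theta_0\|u\|/\sqrt m$. Each such $\Delta_i$ equals one of $|w_i\cdot h|,|w_i\cdot g|,|w_i\cdot u|$, so by (a) at most $3\mu m/6$ of these rows are unlisted. A listed one has $w_i\cdot u\neq0$. Its only vanishing wall is then $w_i\cdot h$ or $w_i\cdot g$, and $\Delta_i=|w_i\cdot u|$. By (b) there are at most $2\mu m/6$ listed ones. Finally, at most $C\theta m/(\beta\theta_0)$ rows have a larger discrepancy. This is at most $\mu m/6$ for small $\theta$.
\end{proof}

\noindent\underline{3) \textbf{\emph{Absorbing the unequal outputs:}}} With additional inputs, one solution of the remaining equations extends to a wide convex set of solutions. If the difference $f(y)-f(x)$ varies substantially over this set, we make the exceptional preactivations equal. If it does not, $f(x)$ and $f(y)$ move together and we make those preactivations negative.

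\begin{lemma}\label{lem:absorb}
For all $\eps,\kappa$ there is $\mu>0$ such that w.o.p., if $\cH(n+s,\kappa)$ holds with $s=\lceil\eps m\rceil$, the following is true. If two distinct points of $\R^n$ have outputs that differ in at most $\mu m$ coordinates, then $f_l$ is not injective on $\R^{n+s}$.
\end{lemma}
\begin{proof}
Take a set $I$ of outputs and two patterns of the network with these outputs removed. Let $\cC$ be the set of pairs $(x,y)$ in the unit ball of $\R^{n+s}$ that lie in the respective regions and whose outputs agree off $I$. It is compact, convex, and independent of $W_I$. Put
\[
T=\{x:(x,y)\in\cC,\ \|x\|=1\},\quad H=\{f(x):(x,y)\in\cC\},\quad U=\{f(y)-f(x):(x,y)\in\cC\}.
\]
The sets $H$ and $U$ are convex and lie in the centered ball of radius $C$.

Take $\rho$ from Lemma \ref{lem:net} with $K$ large. Call $T$ \emph{small} if it has no $\rho$-separated subset of at least $e^m$ points. Rotating the input space $\R^{n+s}$ preserves the law of the weights and rotates $T$. So, in computing the probability that $T$ is small and meets $\R^n$, we may replace $\R^n$ by the kernel of an independent Gaussian matrix with $s$ rows. By Lemma \ref{lem:net} this probability is at most $2e^{-Km}$. There are $C^m$ choices of $I$ and patterns, so w.o.p.\ no $T$ that meets $\R^n$ is small. For such $T$, the event $\cH(n+s,\kappa)$ and Sudakov's minoration \cite{LT} give
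\begin{equation}\label{eq:wide}
\omega(H)\geq\omega_0:=c\kappa\rho.
\end{equation}
Note that $\omega_0$ does not depend on $\mu$.

The two given points can be normalized so that $\|x\|=1\geq\|y\|$. Hence, for some $I$ with $|I|\leq\mu m$, there are patterns for which (\ref{eq:wide}) holds and $\cC$ contains a pair with $x\neq y$. For every $I$ of that size that admits such patterns, select the first ones in a fixed order. The selection is independent of $W_I$.

Let $G$ be $W_I$ with one independent Gaussian row appended. For small $\mu$, Lemma \ref{lem:gordon} shows that the support functions of $GH$ and $GU$ on the unit sphere are within $\omega_0/8$ of $\omega(H)$ and $\omega(U)$, except with probability $4e^{-c\omega_0^2m}$. There are at most $e^{C\mu\log(e/\mu)m}$ sets $I$. After decreasing $\mu$, the estimates therefore hold w.o.p.\ for all of them.

If $\omega(U)\geq\omega_0/4$, then $GU$ contains a neighborhood of the origin. So some $u\in U$ has $W_Iu=0$ and a nonzero product with the appended row. The corresponding pair is a collision.

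If $\omega(U)<\omega_0/4$, take entrywise nonnegative $\lambda,\lambda'\in\R^I$, not both zero. Then
\[
\min_{(x,y)\in\cC}\big(\lambda\cdot W_If(x)+\lambda'\cdot W_If(y)\big)\leq-\frac{7\omega_0}8\|\lambda+\lambda'\|+\frac{3\omega_0}8\|\lambda'\|<0.
\]
Thus the convex set $\{(W_If(x),W_If(y)):(x,y)\in\cC\}$ cannot be separated from the open negative orthant, and so it meets that orthant. At such a pair all outputs in $I$ vanish. If it has $x=y$, move it slightly toward a pair of $\cC$ with $x\neq y$. The result is a collision.
\end{proof}

\noindent\underline{4) \textbf{\emph{Induction and concentration:}}} The three steps combine into a statement about individual networks.

\begin{lemma}\label{lem:path}
For all $l$ and $\eps$ there is $\delta>0$ such that w.o.p.\ $f_l$ is $\delta$-stable on $\R^n$ for every $n\leq N_l-\eps m$.
\end{lemma}
\begin{proof}
Use induction on $l$, and put $s=\lceil\eps m/4\rceil$. If $n\leq N_l-\eps m$, then $n+2s\leq N_j-\eps m/4$ for all $j\leq l$. By induction, $\cH(n+2s,\kappa)$ holds w.o.p.\ for all these $n$, for some fixed $\kappa$. For $l=1$ no hypothesis is needed.

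Take $t$ from Lemma \ref{lem:stretch} and $\mu$ from Lemma \ref{lem:absorb}, both with $\eps/4$. Take $\theta$ from Lemma \ref{lem:round} with $\mu/2$. Choose $\delta\leq\min(t,\mu/2)$ so that $\delta+C\delta/t<\theta\kappa$.

Suppose that (\ref{eq:stable}) fails on $\R^n$ for some $\tilde f_l$ and $E$. Lemma \ref{lem:stretch} gives $x',y'\in\R^{n+s}$ with
\[
\|(f_l(x')-f_l(y'))_{E^c}\|<\theta\kappa\|x'-y'\|\leq\theta\|f(x')-f(y')\|.
\]
By Lemma \ref{lem:round}, two distinct points of $\R^{n+s}$ have outputs that differ in at most $\mu m/2+|E|\leq\mu m$ coordinates. By Lemma \ref{lem:absorb}, $N_l<n+2s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal G$ be the event of Lemma \ref{lem:path}. In the space of all weights, the sets $\{N_l<n\}$ and $\mathcal G\cap\{N_l\geq n+\eps m\}$ are at Frobenius distance at least $\delta$. Two sets at distance $\delta$ have $N(0,I/m)$ measures whose product is at most $e^{-\delta^2m/4}$ \cite{Mau}. Hence
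\[
\P(N_l<n)\;\P\big(\mathcal G\cap\{N_l\geq n+\eps m\}\big)\leq e^{-\delta^2m/4}.
\]
For $n=n_l^*+1$ the first factor is at least $1/2$. For $n=\lfloor n_l^*-\eps m\rfloor$ the second is at least $1/3$. As $\eps$ is arbitrary, we conclude that
\begin{equation}\label{eq:conc}
|N_l-n_l^*|\leq\eps m/2\qquad\mbox{w.o.p.}
\end{equation}
Together with Lemma \ref{lem:path} for $\eps/2$, this proves (i).

For (ii), put $s=\lceil\eps m/(10l)\rceil$. Let $j\in\{1,\dots,l\}$ be the largest index with $N_{j-1}\geq N_j+3s$. It exists because $N_0-N_1\geq3m$, and it satisfies $N_j\leq N_l+3ls$. The map $f_j$ has a collision in $\R^n$ for $n=N_j+1$. Since $n+s\leq N_{j-1}-s$, Lemma \ref{lem:path} gives $\cH(n+s,\kappa)$ for the network of depth $j$.

Apply Lemma \ref{lem:stretch} to that network with $\delta=0$. We obtain $x',y'\in\R^{n+s}$ of norm at most $2$ with $\|x'-y'\|\geq t$ and $f_j(x')=f_j(y')$. Then $x'/2$ and $y'/2$ collide under $f_l$. Finally, $n+s\leq N_l+\eps m/2\leq n_l^*+\eps m$ by (\ref{eq:conc}). Decreasing $\delta$ completes the proof.
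\end{proof}

The theorem identifies a random optimization problem that governs deep injectivity. Set
\begin{equation}\label{eq:xi}
\xi_\tau(n)=\min\big\{\|f_l(x)-f_l(y)\|:\ x,y\in\R^n,\ \|x\|\leq1,\ \|y\|\leq1,\ \|x-y\|\geq\tau\big\}.
\end{equation}
For $0<\tau\leq\delta$ we have $\E\xi_\tau(n)\geq\delta\tau/2$ when $1\leq n\leq n_l^*-\eps m$. By the Cauchy--Schwarz inequality, $\E\xi_\tau(n)\leq Ce^{-\delta m/2}$ when $n\geq n_l^*+\eps m$. To locate the capacity it is therefore enough to evaluate these ground state energies up to $o(1)$. Neither exact solvability nor nearly equal inputs need further attention.

\section{Lowering the $\ell_0$ perceptron bound}\label{sec:gap}

We now compare true injectivity with the criterion $\cD\geq2n$. A collision with nearly $2n$ active outputs spends nearly all degrees of freedom of the pair on equalities. Few of its other outputs are then close to zero, and this leaves room to find a sparser output nearby.

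\begin{theorem}\label{thm:gap}
For all $l\geq2$, $\Lambda$ and $\eps\in(0,1)$ there is $c_*\in(0,1)$ such that, for large $m$ and $\eps m\leq n\leq n_{l-1}^*-\eps m$,
\[
\P\big(\cD\geq(2-c_*)n\ \mbox{ and $f_l$ is not injective on $\R^n$}\big)\leq e^{-c_*m}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} for the smaller depths, $\cH(n,\kappa)$ holds w.o.p.\ for some $\kappa$. Fix hidden layers that satisfy it and the norm bounds. All probabilities below are conditional on them, and constants may now depend on $\eps$.

\smallskip
\noindent\underline{1) \textbf{\emph{Local convex pieces:}}} For a unit $x\in\R^n$ and $\gamma\in(0,1)$, let $P$ be an intersection of the ball $B(x,\gamma)\subset\R^n$ with a hidden region, chosen to have the largest volume. It occupies a fraction at least $2^{-M}$ of the ball. By Urysohn's inequality (balls minimize the mean width at a given volume), $\omega(P)\geq2^{-M/n}\omega(B(x,\gamma))$. The set $Q(x,\gamma)=f(P)-f(x)$ is convex and lies in $B(0,C\gamma)$. By $\cH(n,\kappa)$ and the Sudakov--Fernique inequality,
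\[
\omega(Q(x,\gamma))\geq\kappa\,\omega(P)\geq\omega_0\gamma,
\]
with $\omega_0>0$ independent of $x$ and $\gamma$.

Consider a pool of at most $(\Lambda+1)m$ Gaussian rows independent of $x$. Call a set $R$ of at most $\mu m$ of them \emph{$\gamma$-bad} if $W_RQ(x,\gamma)$ does not contain the centered ball of radius $\omega_0\gamma/2$. By Lemma \ref{lem:gordon}, there is $\mu>0$, independent of $\gamma$, for which the expected number of $\gamma$-bad sets is at most $e^{-\mu m}$.

Disjoint sets of rows are independent. So, for any scales $\gamma_1,\dots,\gamma_T$, the probability that there are disjoint $R_1,\dots,R_T$ with each $R_k$ being $\gamma_k$-bad is at most $e^{-T\mu m}$. Fix $T$ so large that this bound times the number of labels is at most $e^{-m}$.

\smallskip
\noindent\underline{2) \textbf{\emph{Choosing the scales:}}} By Lemma \ref{lem:label}(a), there is a function $\nu(\gamma)$, tending to $0$ with $\gamma$, with the following property. For each fixed $\gamma$, w.o.p., at every point of a labelled ray with $\|h\|\geq\kappa$, at most $\nu(\gamma)m$ unlisted rows of $W$ have $|w_i\cdot h|\leq\sqrt{\gamma/m}$.

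Let $c_1$ be a sufficiently small multiple of $\omega_0^2$, and put $\phi(\gamma)=c_1\gamma^2+\nu(\gamma)+C\gamma$. Choose $1>\gamma_T>\dots>\gamma_1>0$, in this order, so that
\begin{equation}\label{eq:scales}
\phi(\gamma_k)\leq\min(\mu,1/T),\qquad \sum_{k'<k}\phi(\gamma_{k'})\leq\frac{\eps c_1\gamma_k^2}{4\Lambda}.
\end{equation}
Introduce disjoint sets $I_k$ of $r_k=\lfloor c_1\gamma_k^2m\rfloor$ fresh Gaussian rows. Let $\cD_k$ be the minimum (\ref{eq:D}) for the last layer enlarged by $I_k$.

Apply step 1 to every label whose ray has $x\neq0$, normalized by $\|x\|=1$. The pool consists of its unlisted rows and all fresh rows. W.o.p.\ no such label has disjoint bad sets at all $T$ scales.

\smallskip
\noindent\underline{3) \textbf{\emph{Switching off fresh outputs:}}} We claim that w.o.p.
\begin{equation}\label{eq:claim}
f_l\mbox{ is not injective on }\R^n\quad\Longrightarrow\quad\cD_k<2n+\frac{\eps r_k}{2\Lambda}\quad\mbox{for some }k.
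\end{equation}
A collision has $u\neq0$ and all $\Delta_i=0$. As in (\ref{eq:ray}), so does some extreme ray. Select one, with a label, without looking at the fresh rows. After exchanging $x$ and $y$ if necessary, we may assume $\|x\|=1$.

Fewer than $2n$ rows are listed. Almost surely every unlisted row of $W$ has $w_i\cdot u\neq0$, and hence $w_i\cdot h\leq0$. The fresh rows are independent of $h$, so w.o.p.
\begin{equation}\label{eq:fresh}
\|W_{I_k}h\|\leq2\|h\|\sqrt{r_k/m}\leq\omega_0\gamma_k/2\qquad\mbox{for all }k.
\end{equation}

For $k=1,2,\dots$ proceed as follows. Let $S_k$ consist of $I_k$ and the unlisted rows of $W$ outside $R_1\cup\dots\cup R_{k-1}$. Let $q_k$ minimize
\[
\sum_{i\in S_k}\sigma\big(w_i\cdot(h+q)\big)^2\qquad\mbox{over }q\in Q(x,\gamma_k),
\]
and let $R_k$ index the positive terms at $q_k$. A row in $R_k$ is fresh, or has $|w_i\cdot h|\leq\sqrt{\gamma_k/m}$, or has $|w_i\cdot q_k|>\sqrt{\gamma_k/m}$. Since $\|Wq_k\|\leq C\gamma_k$, it follows that $|R_k|\leq\phi(\gamma_k)m$.

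If $R_k$ is nonempty, it is $\gamma_k$-bad. Indeed, the sum over $R_k$ alone is convex and has the same gradient at $q_k$. So $q_k$ also minimizes that sum, and the minimum is positive. If $R_k$ were not bad, (\ref{eq:fresh}) would give $q\in Q(x,\gamma_k)$ with $W_{R_k}q=-\sigma(W_{R_k}h)$, at which the sum vanishes.

The sets $R_k$ are disjoint, so by step 2 one of them is empty. For that $k$, the vector $h+q_k$ equals $f(x')$ for some $x'\neq0$, and all rows of $S_k$ are inactive at $x'$. Thus $\cD_k<2n+\sum_{k'<k}|R_{k'}|$, and (\ref{eq:scales}) gives (\ref{eq:claim}).

\smallskip
\noindent\underline{4) \textbf{\emph{Subsampling:}}} Evaluate a uniformly random set of $m_l$ rows of the enlarged layer at a minimizer for $\cD_k$. As in \cite[Lemma A.2]{Xie}, this gives
\begin{equation}\label{eq:sub}
\E\cD_k\geq(1+r_k/m_l)\,\E\cD.
\end{equation}
Replacing one row changes $\cD$ or $\cD_k$ by at most one. By the bounded differences inequality, each is w.o.p.\ within any fixed multiple of $m$ of its mean. Choose $c_2\in(0,\eps)$ with $c_2m\leq\eps r_1/(4\Lambda)$.

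If $\E\cD<2n-c_2m$, then w.o.p.\ $\cD<2n-c_2m/2\leq(2-c_2/(2\Lambda))n$. Otherwise $\E\cD\geq\eps m$, and (\ref{eq:sub}) gives $\E\cD_k\geq2n+3\eps r_k/(4\Lambda)$ for every $k$. Then w.o.p.\ the conclusion of (\ref{eq:claim}) fails, so $f_l$ is injective. The theorem follows in both cases.
\end{proof}

We restate this in the parametrization of \cite{Sto}. Let $m_j=\lfloor\alpha_jn\rfloor$ with $n\to\infty$. Call $\alpha_1,\dots,\alpha_{l-1}$ \emph{strictly admissible} if, for some $\eps>0$, the map $f_{l-1}$ is injective on $\R^{\lceil(1+\eps)n\rceil}$ with probability tending to one. Let $\alpha^{(inj)}$ be the infimum of the $\alpha_l$ for which $f_l$ is injective on $\R^n$ with probability tending to one. Define the perceptron capacity $\alpha^{(s)}$ in the same way from the event $\cD\geq2n$. It is finite by a union bound over hidden regions and output sign patterns, and $\alpha^{(s)}\geq4$ because a fixed input activates about half of the outputs.

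\begin{corollary}\label{cor:gap}
For every $l\geq2$ and all strictly admissible $\alpha_1,\dots,\alpha_{l-1}$, we have $\alpha^{(inj)}<\alpha^{(s)}$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:gap} gives one $c_*$ for all $\alpha_l$ within $1$ of $\alpha^{(s)}$. At $\alpha_l=\alpha^{(s)}+c_*/4$ we have $\cD\geq2n$ with probability tending to one. Deleting rows until $\alpha_l=\alpha^{(s)}-c_*/2$ leaves $\cD\geq(2-c_*)n$. Hence $\alpha^{(inj)}\leq\alpha^{(s)}-c_*/2$.
\end{proof}

\section{Conclusion}

Gaussian ReLU networks of any fixed depth pass, within $o(m)$ input dimensions, from stable invertibility to having exact collisions at a macroscopic distance. Robustness to noise, weight perturbations, and erasures therefore costs nothing in capacity. The $2n$ perceptron criterion requires strictly more outputs than injectivity does, and the relevant optimization is the two-input problem (\ref{eq:xi}).

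Several questions remain open. For $l=1$ the ratio $m_l/n_l^*$ converges to the constant of \cite{Xie}. For $l\geq2$ we have proved sharpness around this ratio, but not its convergence. Convergence and a formula would follow from the corresponding statements for (\ref{eq:xi}), to which the recent methods for nonconvex vector spin glasses \cite{Ho,BCHIM} may be relevant. Our sharpness is in the input dimension with all widths held fixed, and we have not proved it for the last width alone. Finally, the constants $\delta$ and $c_*$ produced by the proofs are very small, and it would be useful to know their true size.

\begin{thebibliography}{99}
\bibitem{Bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis. Compressed sensing using generative models. In \emph{ICML}, pages 537--546, 2017.
\bibitem{BCHIM} J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.
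\bibitem{Clum} C.~Clum. \emph{Topics in the Mathematics of Data Science}. PhD thesis, The Ohio State University, 2022.
\bibitem{Eke} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.
\bibitem{FH} D.~Freeman and D.~Haider. Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval. Preprint, 2025.
\bibitem{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. \emph{J. Amer. Math. Soc.}, 12:1017--1054, 1999.
\bibitem{Gor} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.
\bibitem{HV} P.~Hand and V.~Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. In \emph{COLT}, 2018.
\bibitem{Ho} F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307, 2026.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}, Chapter 3. Springer, 1991.
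\bibitem{MBBDN} A.~Maillard, A.~S. Bandeira, D.~Belius, I.~Dokmani\'c, and S.~Nakajima. Injectivity of ReLU networks: perspectives from statistical physics. arXiv:2302.14112, 2023.
\bibitem{MP} S.~Matzberger and J.~Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
\bibitem{Mau} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1:188--197, 1991.
\bibitem{NS} S.~Nakajima and N.~Sun. Sharp threshold sequence and universality for Ising perceptron models. In \emph{SODA}, 2023.
\bibitem{Pal} D.~Paleka. \emph{Injectivity of ReLU neural networks at initialization}. Master's thesis, ETH Zurich, 2021.
\bibitem{Puth} M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c, and M.~V. de~Hoop. Globally injective ReLU networks. \emph{J. Mach. Learn. Res.}, 23(105):1--55, 2022.
\bibitem{Sto} M.~Stojnic. Deep ReLU networks -- injectivity capacity upper bounds. arXiv:2412.19677, 2024.
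\bibitem{Sto1} M.~Stojnic. Injectivity capacity of ReLU gates. arXiv:2410.20646, 2024.
\bibitem{Tal} M.~Talagrand. Intersecting random half cubes. \emph{Random Structures Algorithms}, 15:436--449, 1999.
\bibitem{Xie} X.~Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.
\bibitem{Xu} C.~Xu. Sharp threshold for the Ising perceptron model. \emph{Ann. Probab.}, 49:2399--2415, 2021.
\end{thebibliography}

\end{document}
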